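# Reinforcement Learning in Decentralized Stochastic Control Systems: Sharp Rates, and Rates Faster than $1/k$ under Partial History Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of agents that have different information about a finite system and must learn to control it without knowing its model. For partial history sharing, Arabneydi and Mahajan gave an algorithm whose limiting error is at most a prescribed $\epsilon$. We give a deterministic algorithm whose error tends to zero, and we determine how fast. It uses resets and observed costs. It needs no communication, common randomness, observability condition or knowledge of the state space. After $k$ episodes, its expected error is $o(k^{-1/2})$ in every finite system, with or without sharing. In a $D$-parameter family, for $0<\omega\le1$, the error is $O(k^{-(1+\omega)/2})$ outside a set of zero $(D-1+\omega)$-dimensional Hausdorff measure. Under partial history sharing with nondegenerate local information and periodic action tariffs, it is $O(k^{-1-\alpha})$ for almost every parameter. As the period grows, $\alpha$ approaches $\log(1/\beta)/(2\log b)$, where $\beta$ is the discount factor and $b$ is the growth rate of the set of common beliefs. We prove matching lower bounds for all three rates and apply the results to the multiaccess broadcast channel.

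## 1. INTRODUCTION

### 1.1 Motivation

Communication networks, sensor networks and teams of robots are run by controllers that see different data and pursue one objective. When the model is unknown, these controllers have to learn. We ask how quickly the strategy they learn improves with experience.

Arabneydi and Mahajan [1] studied reinforcement learning (RL) under partial history sharing (PHS). They pass to the coordinator of [2], enumerate its beliefs by an incrementally expanding representation (IER) $\mathcal S_1\subset\mathcal S_2\subset\cdots$, and run a finite-state RL algorithm on $\mathcal S_N$. Their main theorem bounds the limiting error by $2L\beta^{\tau_N}/(1-\beta)$, where $L$ bounds the cost and $\tau_N\ge N$. It gives no rate in the amount of data, and its implementation uses shared randomness.

Later results fall into two groups: uniform bounds and fast rates. Uniform bounds include quasi-polynomial guarantees under observability and structural conditions [3], [4], and guarantees for well-conditioned teams that learn from pooled trajectories [5]. For discounted single-agent systems with positive kernels, [6] needs one trajectory of length $\tilde O(\epsilon^{-2-\eta})$, where $\eta$ depends on the model. None of these bounds gives an error below order $k^{-1/2}$ from $k$ samples.

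Rates of order $1/k$ or better are known for fully observed systems under margin, stability or growth conditions [7]–[9]. In classification, Hanneke and Moran [10] identified $o(k^{-1/2})$ as one of the optimal rates when the instance is fixed and the sample grows. We adopt that viewpoint. To the best of our knowledge, the corresponding rates for decentralized systems with hidden states have not been determined.

The rest of this section states the problem and the contributions. Section 2 reviews PHS, Section 3 develops the algorithm and the main theorem, and Section 4 discusses implementation. Section 5 contains the lower-bound examples and the broadcast channel.

### 1.2 Notation

Random variables are in upper case, joint variables are in bold, and $X_{1:t}=(X_1,\dots,X_t)$. We write $x_+=\max(x,0)$, and $\mathcal H^a$ is $a$-dimensional Hausdorff measure. Matrices carry the operator norm. For a word $w=w_1\cdots w_t$, $A_w$ means $A_{w_1}\cdots A_{w_t}$. Constants $C,C_1,\dots$ may depend on the true system and the model class, but not on $k$, $t$ or the strategy.

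### 1.3 System Model

There are $n$ agents, and all variables are finite valued. Agent $i$ observes $Y^i_t\in\mathcal Y^i$ and chooses $U^i_t\in\mathcal U^i$. The hidden state $X_t\in\mathcal X$ and the observations follow
$$X_1\sim\pi,\qquad \mathbf Y_t\sim O(\cdot\mid X_t),\qquad X_{t+1}\sim T(\cdot\mid X_t,\mathbf U_t).$$
Data received from other agents are part of $Y^i_t$. Stored or delayed data are part of $X_t$.

A *rule* of agent $i$ is a sequence of control laws $U^i_t=g^i_t(Y^i_{1:t})$. The information structure specifies a nonempty set of admissible laws for each $i$ and $t$. A *strategy* is a joint rule whose laws are all admissible. For a cost with $|\ell|\le L$ and $\beta\in(0,1)$, let
$$J_t(g)=\mathbb E^g[\ell(X_t,\mathbf Y_t,\mathbf U_t)],\qquad J(g)=\sum_{t\ge1}\beta^{t-1}J_t(g).$$
The strategies form a product of finite sets, on which $J$ is continuous. Hence the minimum $J^*$ is attained. The *error* of a strategy $g$ is $\Delta(g)=J(g)-J^*$, and $g$ is $\eta$-optimal if $\Delta(g)\le\eta$. Two systems are *equivalent* if they have the same $J_t(g)$ for all $t$ and all joint rules $g$.

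### 1.4 Problem Formulation

As in [1], the agents know the action and observation spaces, the information structure, $\beta$ and $L$. While learning, they observe the incurred cost and can reset the system. We assume that a reset restores the law $\pi$, independently of the past. In the model-free IER of [1], too, the initial state can be revisited only by a reset. An *episode* is the interval between two resets.

**Definition 1 (Model class).** A *family* consists of systems on a fixed state space whose probabilities and costs are polynomials in a parameter $\theta$. The parameter ranges over a compact convex polytope $\Theta\subset\mathbb R^D$ with nonempty interior. A *model class* is a sequence of families $\Theta_1,\Theta_2,\dots$ in which each member of $\Theta_j$ is equivalent to a member of $\Theta_{j+1}$.

In the *model-free* class, $\Theta_j$ consists of all systems with $j$ states, so the class contains every finite system. In a *model-based* setup, all the $\Theta_j$ may equal one known family.

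**Problem 1.** Given a model class containing the true system, produce a strategy $g_k$ after $k$ episodes so that $R_k=\mathbb E[\Delta(g_k)]$ tends to zero as fast as possible.

### 1.5 Main Difficulties

The agents cannot pool their observations. The hidden model is not identifiable, its size is unknown, and its parametrization may be singular at the true system. Moreover, there are infinitely many strategies, and their costs may accumulate at $J^*$. There is therefore no gap to exploit, and any margin condition has to be proved.

### 1.6 Contributions

1) We give one algorithm with $R_k=o(k^{-1/2})$ in every finite system, including singular ones. This removes the residual error, the shared randomness and the PHS assumption from the main theorem of [1].

2) We bound the Hausdorff measure of the set of systems on which each rate between $k^{-1/2}$ and $k^{-1}$ fails.

3) Under PHS with periodic tariffs, we prove rates faster than $1/k$ for almost every parameter. The exponent is set by the growth of the IER. For long periods, the error is roughly $\beta^N/k$, where $N$ is the depth at which $|\mathcal S_N|$ reaches $\sqrt k$.

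4) We show by explicit examples that all three rates are sharp, the third in the limit of long periods.

Our guarantees are asymptotic for each fixed system. Unlike those of [3]–[6], they are not uniform over systems.

## 2. Preliminaries on Partial History Sharing

**Definition 2 (PHS).** The information structure is PHS if $Y^i_t=(Z_t,M^i_t)$, where $Z_t\in\mathcal Z$ is common to all agents, and the admissible laws are $U^i_t=\gamma^i_t(M^i_t)$. Here $\gamma^i_t$ is chosen as a function of $Z_{1:t}$ from a fixed set $\mathcal G^i$ of maps. Elements of $\mathcal G=\prod_i\mathcal G^i$ are *prescriptions*.

The time-invariant models of [1], [2] take this form once the local information and the latest common observation are included in the state.

A *node* of depth $|h|=t$ is a sequence $h=(z_1,\gamma_1,\dots,\gamma_{t-1},z_t)$ such that $z_{1:t}$ has probability $p(h)>0$ under the listed prescriptions. Its *belief* is the conditional law of $(X_t,\mathbf Y_t)$. Let $Q_h(\gamma)$ be the least conditional cost from time $t$ onward, discounted to time $t$, when the first prescription is $\gamma$. Put $V_h=\min_\gamma Q_h(\gamma)$.

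**Lemma 1 ([2]).** *Strategies correspond to assignments of prescriptions to nodes. Choosing a minimizer of $Q_h$ at every node is optimal from every node, and $Q_h$ depends on $h$ only through its belief.*

We identify two prescriptions at $h$ if they agree on all local information of positive conditional probability, and we keep one representative of each class. Let $\mathrm{gap}_h$ be the difference between the best and second-best values of $Q_h$ over these classes. It is $\infty$ if there is only one class.

**Definition 3 (Tariff family).** Let $\mathcal T$ be the set of triples $(i,m,u)$ consisting of an agent, a value of its local information and one of its actions. A PHS family is a *tariff family of period $d$* if $\theta=(\theta^0,s)\in\Theta^0\times\Omega$, where $\Omega=[0,1]^{\mathcal T\times\mathbb Z_d}$, and the following hold.

The parameter $\theta^0$ determines the probabilities and a base cost. The state includes the clock $t\bmod d$. The tariff $s_{(i,m,u),\,t\bmod d}$ is added to the cost whenever $M^i_t=m$ and $U^i_t=u$. There are constants $\kappa\in(0,1]$ and $b>1$ such that, for every $\theta^0$:

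- **(A1)** Prescriptions in distinct classes at a node $h$ differ at some $(i,m)$ with $\mathbb P(M^i_t=m\mid h)\ge\kappa$.
- **(A2)** The number of distinct beliefs at depth $t$ is $O(b^t)$.

**Remark 1.** (A2) always holds with $b=|\mathcal G||\mathcal Z|$. It also holds whenever there is an IER with $|\mathcal S_t|=O(b^t)$. (A1) holds with $\kappa=1$ for centralized systems. Under sharing with delay $l$, it holds with $\kappa=\kappa_0^l$ if all sensor probabilities are at least $\kappa_0$.

## 3. Approach

The approach has three steps. We first represent all strategy costs by a linear system that can be identified from observed costs. We then fit a model subject to a rank constraint. Finally, we bound the error of a strategy planned in the fitted model. PHS is used only in Section 3.3.3.

### 3.1 Step 1: A Linear Representation Identified by Costs

Fix a default action $0\in\mathcal U^i$. Let $\Sigma^i=(\mathcal Y^i\times\mathcal U^i)\cup\{\circ\}$ and $\Sigma=\prod_i\Sigma^i$.

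**Definition 4 (Probe).** A word over $\Sigma^i$ defines the following rule. The agent starts *on*. If it is on, the current letter is $(y,u)$ and it observes $y$, it plays $u$. In every other case it plays $0$ and is *off* from then on. For $a\in\Sigma^t$, let $F(a)$ be the expected cost at time $t$ under the joint probe $a$.

For a rule $g^i$, let $W_t(g^i)$ consist of the words
$$(y_1,u_1)\cdots(y_l,u_l)\,\circ^{\,t-l},\qquad 0\le l\le t,\tag{1}$$
in which $u_j=g^i_j(y_{1:j})$ for all $j\le l$. Put $W_t(g)=\prod_iW_t(g^i)\subset\Sigma^t$. The next lemma is a signed version of the sequence form of a strategy [11].

**Lemma 2.** *There is a function $c$ on words over $\Sigma$ such that:*

1. *Each $c(w)$ is a fixed signed sum of at most $2^n$ values of $F$.*
2. *$J_t(g)=\sum_{w\in W_t(g)}c(w)$ for every joint rule $g$.*
3. *$c(w)=\iota P_w\iota'$ for vectors $\iota,\iota'$ and square matrices $P_\sigma$ of size $2^n(|\mathcal X|+1)$. Moreover, $\sum_{w\in W_t(g)}\|P_w\|\le C(2t+1)^n$.*

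*Proof.* Define $2\times2$ matrices, indexed by on and off, by
$$E_\circ(y,u)=1_{u=0}\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad E_{(\bar y,\bar u)}(y,u)=1_{y=\bar y}\begin{pmatrix}1_{u=\bar u}&-1_{u=0}\\0&0\end{pmatrix}.$$
Let $E_w$ be their product along a local history $(y_{1:t},u_{1:t})$. For a rule $\phi$, let $I_\phi$ be the indicator that $\phi$ produces $u_{1:t}$ from $y_{1:t}$.

Multiplying out shows that $e_w=(1,0)E_w(1,1)^\top$ vanishes unless $w$ has the form (1). For $l=0$ it equals $I_w$. For $l\ge1$ it equals $I_w-I_{w^-}$, where $w^-$ has the $l$th letter replaced by $\circ$.

Let $I^{(l)}$ be the indicator of the rule that follows $g^i$ for $l$ steps and then plays $0$. The sum of $e_w$ over the words of $W_t(g^i)$ with a given $l\ge1$ is $I^{(l)}-I^{(l-1)}$. Hence
$$\sum_{w\in W_t(g^i)}e_w=I_{g^i}.\tag{2}$$
The same multiplication bounds each entry of $\sum_{w\in W_t(g^i)}|E_w|$ by $I^{(0)}+\sum_{l=1}^t(I^{(l)}+I^{(l-1)})$, a sum of $2t+1$ indicators of rules.

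Index a matrix $K_{\mathbf y,\mathbf u}$ by $\mathcal X\cup\{\partial\}$. Its $(x,x')$ entry is $O(\mathbf y|x)T(x'|x,\mathbf u)$, its $(x,\partial)$ entry is $O(\mathbf y|x)\ell(x,\mathbf y,\mathbf u)$, and its row $\partial$ is zero. For any joint rule $\phi$,
$$J_t(\phi)=\sum_{\mathbf y_{1:t},\mathbf u_{1:t}}\Big(\prod_iI_{\phi^i}\Big)(\pi,0)K_{\mathbf y_1,\mathbf u_1}\cdots K_{\mathbf y_t,\mathbf u_t}1_\partial.\tag{3}$$
Set
$$P_\sigma=\sum_{\mathbf y,\mathbf u}\Big(\bigotimes_iE_{\sigma^i}(y^i,u^i)\Big)\otimes K_{\mathbf y,\mathbf u},$$
with $\iota=(1,0)^{\otimes n}\otimes(\pi,0)$ and $\iota'=((1,1)^\top)^{\otimes n}\otimes1_\partial$. Then $c(w):=\iota P_w\iota'$ is the right side of (3) with $e_{w^i}$ in place of $I_{\phi^i}$. This proves part 1, and (2) gives part 2.

For part 3, weight the absolute value of any entry of the product of the $K$'s by the indicator of a joint rule, and sum over histories. The result is a probability or is bounded by an expected absolute cost, so it is at most $\max(1,L)$. Each entry of $\sum_w|P_w|$ is bounded by $(2t+1)^n$ such sums. ∎

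Thus two systems are equivalent exactly when they have the same $F$. The *rank* of a system is the rank of the Hankel matrix $[c(pq)]$, indexed by all words $p,q$. It is at most $2^n(|\mathcal X|+1)$. With $\Lambda=2|\Sigma|$, define
$$\|F\|^2=\sum_{t\ge1}\Lambda^{-2t}\sum_{a\in\Sigma^t}F(a)^2.$$
The next proof uses the classical Hankel realization [12]. Related perturbation arguments appear in [13], [14].

**Lemma 3.** *Fix a system of rank $r$. There are $C$, $\rho\in(0,1)$ and $\delta_0>0$ such that every system of rank at most $r$ with $\|F'-F\|\le\delta\le\delta_0$ satisfies*
$$\sum_{t>N}\beta^{t-1}\sup_g|J'_t(g)-J_t(g)|\le C\rho^N\delta\qquad(N\ge0).$$

*Proof.* If $r=0$, then $c=c'=0$. Otherwise choose words $p_1,\dots,p_r,q_1,\dots,q_r$ for which $H=[c(p_iq_j)]$ is invertible. Put
$$H_w=[c(p_iwq_j)],\quad \xi=(c(q_j))_jH^{-1},\quad A_\sigma=H_\sigma H^{-1},\quad \zeta=(c(p_i))_i.$$
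Row $w$ of the Hankel matrix is a unique combination of the rows $p_i$, with coefficient vector $x(w)$. Evaluating this combination at the columns $\sigma q_j$ gives $x(w\sigma)=x(w)A_\sigma$. Therefore $c(w)=\xi A_w\zeta$ and $A_w=H_wH^{-1}$.

In particular, $\|A_w\|\le C\|P_w\|$. Fix $\varrho\in(1,1/\beta)$. By Lemma 2,
$$\sum_{w\in W_t(g)}\|A_w\|\le C_1\varrho^t\qquad(t\ge0).$$

For small $\delta$, $H'$ is invertible, so the second system has rank exactly $r$ and the same formulas represent $c'$. These formulas involve finitely many values of $F'$. Hence $\|\xi'-\xi\|$, $\|\zeta'-\zeta\|$ and $\varepsilon:=\sum_\sigma\|A'_\sigma-A_\sigma\|$ are $O(\delta)$.

Prefixes of length $l$ of words in $W_t(g)$ lie in $W_l(g)$. Given such a prefix, the suffixes lie in $W_{t-l}(\tilde g)$ for a continuation rule $\tilde g$. Put $a_t=\sup_g\sum_{w\in W_t(g)}\|A'_w\|$, where the supremum is over all joint rules. The identity
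$$A'_w-A_w=\sum_{l=1}^tA_{w_{1:l-1}}(A'_{w_l}-A_{w_l})A'_{w_{l+1:t}}$$
gives
$$\sum_{w\in W_t(g)}\|A'_w-A_w\|\le\varepsilon C_1\sum_{l=1}^t\varrho^{l-1}a_{t-l}.$$
Let $\varrho_1=\varrho+C_1\varepsilon$. By induction, the right side is at most $C_1(\varrho_1^t-\varrho^t)$ and $a_t\le C_1\varrho_1^t$. Consequently $|J'_t(g)-J_t(g)|\le C\delta t\varrho_1^t$. Choose $\delta_0$ so that $\beta\varrho_1$ stays below a fixed number smaller than one, and sum over $t>N$. ∎

### 3.2 Step 2: RL Algorithm

Let $\Theta_{j,r}$ be the set of members of $\Theta_j$ with rank at most $r$, for $0\le r\le2^n(|\mathcal X_j|+1)$. It is compact, since it is defined by the vanishing of minors. Let $\|\cdot\|_k$ be the norm above restricted to lengths $t\le1+\lfloor\log_2k\rfloor$.

**Algorithm 1.**

1. In episode number $2^{t-1}(2l+1)$, $l=0,1,\dots$, play the next probe in a fixed cyclic ordering of $\Sigma^t$. Record the cost at time $t$ and reset.
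2. After $k$ episodes, let $\hat F_k(a)$ be the average cost recorded for $a$, or $0$ if there is none.
3. Take the lexicographically first pair $(j,r)$ with $j\le k$ for which some $\theta\in\Theta_{j,r}$ has $\|F_\theta-\hat F_k\|_k\le k^{-1/4}$. Let $\hat\theta_k$ minimize this distance over $\Theta_{j,r}$. If there is no such pair, use a fixed model.
4. Output a strategy $g_k$ that minimizes $\sum_{t\le k}\beta^{t-1}J_t$ in the fitted model.

In the fitted model, $g_k$ is $\eta_k$-optimal with $\eta_k=2L\beta^k/(1-\beta)$.

**Lemma 4.** *Let $e_k=\|\hat F_k-F\|$ and $\delta_k=2e_k+2L/k$. Then*
$$\mathbb P\big(e_k\ge L\sqrt{2/k}+x\big)\le\exp(-kx^2/(4L^2))\qquad(x>0).\tag{4}$$
*Let $j^*$ be the first index whose family contains a system equivalent to the true one, and let $r^*$ be the true rank. For all large $k$, on the event $e_k\le k^{-1/4}$, we have $\hat\theta_k\in\Theta_{j^*,r^*}$ and $\|F_{\hat\theta_k}-F\|\le\delta_k$.*

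*Proof.* A probe $a$ of length $t$ is played $N_a\ge\lfloor k/\Lambda^t\rfloor$ times, so $\max(N_a,1)\ge k/(2\Lambda^t)$. Therefore
$$\mathbb E e_k^2\le\sum_t\Lambda^{-2t}|\Sigma|^t\,2L^2\Lambda^t/k=2L^2/k.$$
Changing one recorded cost changes $e_k$ by at most $2L\Lambda^{-t}/N_a$. The squares of these bounds have sum $v\le8L^2/k$. McDiarmid's inequality [15], $\mathbb P(e_k\ge\mathbb Ee_k+x)\le e^{-2x^2/v}$, gives (4).

For any two systems, the lengths omitted from $\|\cdot\|_k$ contribute at most $2L/k$ to their distance. Finitely many pairs precede $(j^*,r^*)$. Their images under the continuous maps $\theta\mapsto F_\theta$ are compact and do not contain $F$, so they lie at positive distance from $F$.

On the stated event, any model that passes the test is within $2k^{-1/4}+2L/k$ of $F$. Hence the earlier pairs fail for large $k$, while $(j^*,r^*)$ passes. The minimizer satisfies $\|F_{\hat\theta_k}-\hat F_k\|_k\le e_k$, and the bound follows. ∎

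The fitted parameter need not be near the true one. However, it can usually be replaced by an equivalent parameter that is.

**Lemma 5.** *For each family $\Theta$ there is a nonzero polynomial such that the following holds at every interior point $\theta$ where it does not vanish. If $\theta'\in\Theta$ and $\|F_{\theta'}-F_\theta\|\le\delta$ with $\delta$ small enough, then $\theta'$ is equivalent to some $\theta''\in\Theta$ with $|\theta''-\theta|\le C\delta$.*

*Proof.* Apply Hilbert's basis theorem to the polynomials $F_\theta(a)-F_{\theta'}(a)$. It gives finitely many coordinates $f_1,\dots,f_m$ of $F_\theta$ whose equality implies equivalence. If they are all constant, take $\theta''=\theta$.

Otherwise, order them so that $G=(f_1,\dots,f_q)$ is a maximal algebraically independent subset. By the Jacobian criterion, some $q\times q$ minor of the Jacobian of $G$ is a nonzero polynomial. For $l>q$, choose a nonzero polynomial $p_l(v,z)$ of least degree in $z$ with $p_l(G,f_l)\equiv0$. This degree is positive by independence, and $\partial_zp_l(G,f_l)\not\equiv0$ by minimality. The required polynomial is the product of the minor and these derivatives.

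Where the product is nonzero, $G$ has a smooth local right inverse sending $G(\theta)$ to $\theta$. Let $\theta''$ be its value at $G(\theta')$, so that $|\theta''-\theta|\le C\delta$. Both $f_l(\theta')$ and $f_l(\theta'')$ are close to $f_l(\theta)$ and are roots of $p_l(G(\theta'),\cdot)$. That function is strictly monotone there, so the two roots coincide. ∎

### 3.3 Step 3: From Model Error to Performance

#### 3.3.1 Every system

**Lemma 6.** *Fix a system and $\epsilon>0$. If $\delta$ and $\eta$ are small enough and $g$ is $\eta$-optimal for a second system as in Lemma 3, then $\Delta(g)\le\epsilon\delta+\eta$.*

*Proof.* Choose $N$ with $2C\rho^N\le\epsilon$. There are finitely many choices of the first $N$ joint control laws, and the best completion of each is attained. Hence there is $\epsilon_N>0$ such that every strategy with error below $\epsilon_N$ shares its first $N$ laws with an optimal strategy.

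Lemma 3 gives $\Delta(g)\le2C\delta+\eta$, which is below $\epsilon_N$ for small $\delta,\eta$. Let $g^*$ be the corresponding optimal strategy. The first $N$ costs of $g$ and $g^*$ cancel in both systems, so
$$J(g)-J(g^*)\le J'(g)-J'(g^*)+2C\rho^N\delta\le\eta+\epsilon\delta.\qquad∎$$

#### 3.3.2 Outside a set of small dimension

For $\omega=1$, the next argument is the mechanism behind Alexandrov's theorem on second derivatives of convex functions.

**Lemma 7.** *Let $\Theta\subset\mathbb R^D$ be a family and $0<\omega\le1$. For all $\theta$ outside an $\mathcal H^{D-1+\omega}$-null set, the following holds for small $\delta$. If $|\theta''-\theta|\le\delta$ and $g$ is $\eta$-optimal for $\theta''$, then $\Delta_\theta(g)\le C\delta^{1+\omega}+2\eta$.*

*Proof.* The cost $J_t(g)$ is a sum over paths of products of $2t$ probabilities and one cost. Differentiating twice in $\theta$ produces $O(t^2)$ terms. Each is bounded uniformly in $g$ and $t$, because the undifferentiated kernels are stochastic. Thus, for some $\Gamma$, all the functions $f_g(\theta)=\Gamma|\theta|^2-J_\theta(g)$ are convex. So is $f=\max_gf_g$.

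Fix an interior point $\theta$. Let $u\ge0$ be $f$ minus a supporting affine function at $\theta$, and put $v=\theta''-\theta$. By convexity of $f_g$,
$$\Delta_\theta(g)=f(\theta)-f_g(\theta)\le f(\theta)-2f(\theta+v)+f(\theta+2v)+2\eta\le u(\theta+2v)+2\eta.\tag{5}$$

The distributional Laplacian $\mu$ of $f$ is a nonnegative Radon measure on the interior of $\Theta$. Place the origin at $\theta$, and let $B_r$ be the ball of radius $r$. Put $\chi(x)=\min\{1,(3-|x|/r)_+\}$ and $A=B_{3r}\setminus B_{2r}$. Since $x\cdot\nabla u(x)\ge u(x)$ almost everywhere,
$$\mu(B_{3r})\ge-\int\nabla\chi\cdot\nabla u\ge\frac1{3r^2}\int_Au.$$
The function $u$ is nondecreasing along rays, so its average over $B_{2r}$ is at most its average over $A$. By Jensen's inequality and $u\ge0$, its value at any point of $B_r$ is at most $2^D$ times its average over $B_{2r}$. Hence
$$\sup_{B_r}u\le Cr^{2-D}\mu(B_{3r}).\tag{6}$$

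For any Radon measure and any $a>0$, the points at which $\limsup_{r\to0}r^{-a}\mu(B(\theta,r))=\infty$ form an $\mathcal H^a$-null set [16, Theorem 6.9]. Take $a=D-1+\omega$ and combine (5) with (6). The boundary of $\Theta$ is also $\mathcal H^a$-null. ∎

#### 3.3.3 Tariff families

Consider a tariff family and $\lambda\in(1,1/\beta)$. Suppose that the period satisfies
$$\beta^d\le\kappa/3,\qquad \lambda^{d-1}(\lambda-1)\ge72|\mathcal T|/\kappa^2.\tag{7}$$
Fix $\theta^0$ and, for the analysis, allow arbitrary real tariffs $s$. Let $\psi_s$ be the optimal strategy of Lemma 1, with a fixed order for ties. Let $\chi_h(s)$ indicate that the prescriptions listed in $h$ are those of $\psi_s$. The probability that $\psi_s$ meets a near tie at time $t$ is
$$\Phi_t(s,\delta)=\sum_{|h|=t}p(h)\chi_h(s)\,1\{\mathrm{gap}_h(s)\le\delta\}.$$

Part 1 of the next lemma is the usual isolation argument for random costs; compare [17]. Summing it over all nodes would lose a factor $|\mathcal G|^t$, because the nodes visited by $\psi_s$ depend on $s$. Part 2 reduces this factor to $\lambda^t$.

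**Lemma 8.** *Under (7), for all $\delta>0$:*

1. *For each node $h$, the set $\{s\in\Omega:\mathrm{gap}_h(s)\le\delta\}$ has measure at most $4|\mathcal G|^2\delta/\kappa$.*
2. *$\int_\Omega\Phi_t(s,\delta)\,ds\le2K\lambda^t\delta$, where $K=36|\mathcal T|/\kappa^2$.*

*Proof.* Fix $t$ and $e=(i,m,u)\in\mathcal T$. Let $v$ be the unit vector of the tariff $(e,t\bmod d)$. The cost of any continuation from a node is affine in $s$, and its slope along $v$ lies in $[0,3/2]$. From a node $h$ of depth $t$ with first prescription $\gamma$, the slope is
$$\mathbb P(M^i_t=m\mid h)\,1_{\gamma^i(m)=u}+x,\qquad 0\le x\le\frac{\beta^d}{1-\beta^d}\le\frac\kappa2.\tag{8}$$

Say that $e$ *separates* $\gamma$ from $\gamma'$ at $h$ if $\gamma^i(m)=u\ne\gamma'^i(m)$ and $\mathbb P(M^i_t=m\mid h)\ge\kappa$. By (A1), every ordered pair of distinct classes is separated by some $e$. Then $Q_h(\gamma)-Q_h(\gamma')$ increases along $v$ at rate at least $\kappa/2$. Fubini's theorem and a union over pairs prove part 1.

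For part 2, let $\Phi^e_t$ be the contribution to $\Phi_t$ of the nodes at which $e$ separates $\psi_s(h)$ from the runner-up. Then $\Phi_t\le\sum_e\Phi^e_t$. Put $w=(4\delta/\kappa)v$ and $t_0=\max(1,t-d+1)$. For a node $h_0$ of depth $t_0$, define
$$G_{h_0}(s)=V_{h_0}(s+w)-V_{h_0}(s).$$
The tariff $v$ is not charged at times $t_0,\dots,t-1$. Hence
$$0\le G_{h_0}(s)\le\beta^{t-t_0}\,6\delta/\kappa.\tag{9}$$

Modify $\psi_s$ at every node counted by $\Phi^e_t(s,\delta)$: play the runner-up and continue optimally for $s$. By (8), at tariffs $s+w$ this lowers the conditional cost at each such node by at least $(\kappa/2)(4\delta/\kappa)-\delta=\delta$.

Bound $V_{h_0}(s+w)$ by the cost of the modified strategy, and $V_{h_0}(s-w)$ by the cost of $\psi_s$. The costs of $\psi_s$ at $s+w$ and $s-w$ add up to $2V_{h_0}(s)$. Therefore
$$\beta^{t-t_0}\delta\,\Phi^e_t(s,\delta)\le\sum_{|h_0|=t_0}p(h_0)\chi_{h_0}(s)\big[G_{h_0}(s-w)-G_{h_0}(s)\big].$$
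Integrate over $\Omega$, translate the first term by $w$, and use (9). This gives
$$\int_\Omega\Phi^e_t\,ds\le\frac6\kappa\int\sum_{|h_0|=t_0}p(h_0)\big[(1_\Omega\chi_{h_0})(s+w)-(1_\Omega\chi_{h_0})(s)\big]_+\,ds.$$

The integrand is at most one, so the points with $s\notin\Omega$ contribute at most $4\delta/\kappa$ to the integral. For $s\in\Omega$, the integrand is at most the probability that $\psi_{s+w}$ departs from $\psi_s$ by time $t-d$. The shift raises every value $Q_h(\gamma)$ by an amount in $[0,6\delta/\kappa]$. Thus the first departure occurs at a node with $\chi_h(s)=1$ and $\mathrm{gap}_h(s)\le6\delta/\kappa$. Its probability is at most $\sum_{l\le t-d}\Phi_l(s,6\delta/\kappa)$.

Writing $a_t=\sup_{\delta>0}\delta^{-1}\int_\Omega\Phi_t(s,\delta)\,ds$, we obtain
$$a_t\le K\Big(1+\sum_{l\le t-d}a_l\Big).$$
By induction and (7), $a_t\le K+2K^2\lambda^{t-d+1}/(\lambda-1)\le2K\lambda^t$. ∎

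We now turn this margin estimate into an error bound, following the principle used for fully observed systems in [7].

**Lemma 9.** *Assume (7), and let $0<\alpha<\log(1/(\beta\lambda))/(2\log b)$. For almost every $\theta$, the following holds for small $\delta$. If $|\theta''-\theta|\le\delta$ and $g$ is $\eta$-optimal for $\theta''$, then $\Delta_\theta(g)\le C(\delta^{2+2\alpha}+\eta)$.*

*Proof.* Fix $\theta^0$ and put $\Psi(s,\delta)=\sum_t\beta^{t-1}t\delta\,\Phi_t(s,t\delta)$. We first show that
$$\Psi(s,\delta)=O(\delta^{2+2\alpha})\quad\text{for almost every }s.\tag{10}$$
Choose $a>2\alpha$ and $b_1>b$ with $b_1^a\beta\lambda<1$. Beliefs do not depend on $s$, so by (A2) there are $O(b^t)$ distinct gap functions at depth $t$. By Lemma 8(1), all gaps are positive almost everywhere. Together with Borel–Cantelli, that lemma gives, for almost every $s$, a constant $c_s>0$ such that
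$$\mathrm{gap}_h(s)>c_s|h|\,b_1^{-|h|}\quad\text{for all }h.$$
Thus $\Phi_t(s,t\delta)=0$ unless $\delta b_1^t>c_s$. It follows that
$$\Psi(s,\delta)\le(\delta/c_s)^a\sum_tb_1^{at}\beta^{t-1}t\delta\,\Phi_t(s,t\delta).$$
By Lemma 8(2), the integral of the last sum over $\Omega$ is $O(\delta^2)$. By Markov's inequality and Borel–Cantelli, for almost every $s$ this sum is at most $j^2\delta^2$ at $\delta=2^{-j}$ for all large $j$. Since $\Psi$ is nondecreasing in $\delta$, (10) follows. By Fubini's theorem, it holds for almost every $\theta$.

Next, exclude the zero sets of those entries of $\pi,O,T$ that are nonzero polynomials. For small $\delta$, corresponding entries at $\theta$ and $\theta''$ are then either both zero or within a factor $e^{C\delta}$. The two systems have the same nodes and the same classes of prescriptions.

Probabilities of paths up to time $l$, whether or not conditioned on a node of depth at most $l$, agree within a factor $e^{Cl\delta}$. The corresponding laws therefore differ by at most $Cl\delta$ in total variation. Summing the discounted costs, any continuation from a node of depth $t$ has costs within $C_1t\delta$ in the two systems.

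Consider the nodes $h$ at which $g$ first departs from $\psi_s$. Let $D_h$ and $D''_h$ be the conditional errors of $g$ from $h$ in the two systems. None of these nodes extends another, so
$$\Delta_\theta(g)=\sum_h\beta^{|h|-1}p(h)D_h,\qquad \sum_h\beta^{|h|-1}p''(h)D''_h\le\eta.$$
The second relation holds because its left side is the gain, in system $\theta''$, from switching to optimal play at these nodes. With $t=|h|$, we also have
$$\mathrm{gap}_h(s)\le D_h\le D''_h+2C_1t\delta.$$

Nodes with $D''_h\le2C_1t\delta$ contribute at most $\Psi(s,4C_1\delta)$ to $\Delta_\theta(g)$. The remaining nodes with $t\le1/\delta$ have $D_h\le2D''_h$ and $p(h)\le e^Cp''(h)$, so they contribute $O(\eta)$. Nodes with $t>1/\delta$ contribute $O(\beta^{1/\delta})$. Now apply (10). ∎

#### 3.3.4 Main result

**Theorem 1.** *Run Algorithm 1 with a model class that contains the true system.*

*(a) For every such system, $R_k=o(k^{-1/2})$. With the model-free class, this covers every finite system.*

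*(b) Let $\Theta_j\subset\mathbb R^D$ and $0<\omega\le1$. For all $\theta\in\Theta_j$ outside an $\mathcal H^{D-1+\omega}$-null set, $R_k=O(k^{-(1+\omega)/2})$. In particular, $R_k=O(1/k)$ almost everywhere.*

*(c) Let $\Theta_j$ be a tariff family that satisfies (7) for some $\lambda\in(1,1/\beta)$. For almost every $\theta\in\Theta_j$,*
$$R_k=O(k^{-1-\alpha})\quad\text{for all }\ \alpha<\frac{\log(1/(\beta\lambda))}{2\log b}.$$

*In each case, $\Delta(g_k)$ almost surely obeys the same bound with $k$ replaced by $k/\log k$.*

*Proof.* By (4), $\mathbb E\delta_k^x=O(k^{-x/2})$ for each $x>0$, and $\mathbb P(e_k>k^{-1/4})$ decays faster than any power of $k$. So does $\eta_k$. Since $\Delta\le2L/(1-\beta)$, it suffices to work on the event $e_k\le k^{-1/4}$, where $\delta_k\to0$ uniformly.

By Lemma 4, the fitted model has rank at most $r^*$ and is within $\delta_k$ of the true system. Lemma 6 gives $\Delta(g_k)\le\epsilon\delta_k+\eta_k$ for each fixed $\epsilon>0$ and all large $k$. This proves (a).

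If the true parameter $\theta$ lies in $\Theta_j$, then $j^*\le j$. By Definition 1, the fitted model is equivalent to a member of $\Theta_j$. Lemma 5 shows that it is equivalent to some $\theta''$ with $|\theta''-\theta|\le C\delta_k$. The excluded points lie in the boundary of $\Theta_j$ or in the zero set of a nonzero polynomial, and both sets have dimension at most $D-1$. The strategy $g_k$ is $\eta_k$-optimal for $\theta''$. Lemma 7 now gives (b), and Lemma 9, applied to rational $\alpha$, gives (c).

Finally, (4) and Borel–Cantelli give $\delta_k=O(\sqrt{\log k/k})$ almost surely. ∎

**Remark 2.** For each $\lambda\in(1,1/\beta)$, condition (7) holds for all large $d$. Thus the exponent in (c) approaches
$$\alpha^*=\frac{\log(1/\beta)}{2\log b}.$$
If the IER grows subexponentially, (c) applies with every $b>1$, and the error decays faster than any power of $k$.

## 4. Decentralized Implementation

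The schedule of probes is fixed in advance. A probe need not be an admissible strategy, but an agent can execute it from its current observation, the schedule and one bit of memory. All agents record the same costs. With a common deterministic rule for ties, they compute the same $g_k$, and each keeps its own component. No messages or shared random numbers are needed.

Apart from resets, the first $k$ episodes take $\sum_{l\ge0}\lfloor k/2^l\rfloor\le2k$ time steps. The rates therefore also hold in terms of these steps. Fitting is a finite-dimensional polynomial optimization and planning is a finite search, but we do not claim that either is efficient. As in [1], the criterion is the quality of the learned strategy, and the cost of exploration is not counted.

## 5. Examples

### 5.1 Sharpness of the Rates

The examples in this subsection have one agent, so they are PHS systems. The learner may be adaptive and randomized. It may know the family, see the hidden states and use episodes of any length.

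**Theorem 2.** *Fix $\beta\in(0,1)$.*

*(a) There is a one-parameter family such that, for every learner and every positive sequence $x_k=o(k^{-1/2})$, some member has $\limsup_kR_k/x_k=\infty$.*

*(b) For each $\omega\in(0,1]$, there is a one-parameter family such that, for every learner, $\limsup_kk^{(1+\omega)/2}R_k>0$ on a set of positive $\mathcal H^\omega$ measure. For $\omega=1$, this holds almost everywhere.*

*(c) For all integers $b\ge2$ and $d\ge1$, there is a tariff family with growth $b$, period $d$ and $\kappa=1$ such that, for every learner, $\limsup_kk^{1+\alpha^*}R_k>0$ almost everywhere.*

*Proof.* In each example, a parameter $\theta\in[0,1]$ enters only through a hidden variable $B\in\{-1,2\}$. It is drawn once per episode with $\mathbb P(B=2)=(1+\theta)/3$, so $\mathbb EB=\theta$. The learner's output is thus a randomized function of $k$ independent copies of $B$.

Let $0<\theta'-\theta\le k^{-1/2}$. The relative entropy between the two laws of these copies is at most $k(\theta'-\theta)^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument gives
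$$R_k(\theta)+R_k(\theta')\ge\tfrac12\inf_g\big[\Delta_\theta(g)+\Delta_{\theta'}(g)\big].\tag{11}$$
Write $\tau(v)=\min\{(v-\theta)_+,(\theta'-v)_+\}$.

*Construction for (a) and (b).* We implement the bidding mechanism of Becker, DeGroot and Marschak [18] with seven states. Fix an integer $q\ge\max(3,1/\beta)$. For $0\le j<q$, let $\phi_j(v)=c_j+\lambda_jv$ map $[0,1]$ into itself, with $0\le\lambda_j<1$ and $\phi_j(1)\le\phi_{j+1}(0)$.

For $y=\sum_ta_tq^{-t}$ in base $q$, put $G(y)=\lim_t\phi_{a_1}\circ\cdots\circ\phi_{a_t}(0)$. The function $G$ is nondecreasing. Let $\nu$ be its law under uniform $y$, and let $\bar G$ be its mean.

The agent has actions $0,\dots,q-1$ and no observations. The state is either absorbing with zero cost, or a pair $(B,S)$ with $S\in\{0,1,*\}$. Initially $S=*$. After each step, the system independently avoids absorption with probability $1/(q\beta)$. The values $S=0,1$ do not change. Under action $a$, the value $*$ becomes $1$ with probability $c_a$, stays $*$ with probability $\lambda_a$, and otherwise becomes $0$. The cost of action $a$ is
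$$\frac1q\sum_{j<a}\big(v_j(S)-B\big),\qquad v_j(0)=0,\quad v_j(1)=1,\quad v_j(*)=\phi_j(\bar G).$$

Given survival and actions $a_{1:t-1}$, the mean of $v_j(S_t)$ is $\phi_{a_1}\circ\cdots\circ\phi_{a_{t-1}}\circ\phi_j(\bar G)$. This is the average of $G$ over the base-$q$ interval with digits $a_1,\dots,a_{t-1},j$. Discounting, survival and the factor $1/q$ multiply to $q^{-t}$, the length of that interval. As $t\ge1$ and $j<a_t$ vary, these intervals tile $[0,x)$, where $x=\sum_ta_tq^{-t}$. Hence
$$J_\theta=\int_0^x(G-\theta),\qquad \Delta_\theta=\int_0^x(G-\theta)_++\int_x^1(\theta-G)_+.$$
By (11),
$$R_k(\theta)+R_k(\theta')\ge\tfrac12\int\tau\,d\nu.\tag{12}$$

*Part (a).* Take $\phi_0\equiv0$ and $\phi_j(v)=(j-1+v)/(q-1)$ for $j\ge1$. Every number in $[0,1)$ with a finite base-$(q-1)$ expansion is an atom of $\nu$. At an interior atom $v$, apply (12) to $v\pm k^{-1/2}/2$. For large $k$, one of these points has $R_k\ge\nu(\{v\})k^{-1/2}/8$.

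Each $R_k$ is continuous in $\theta$. It follows that $\bigcup_{k\ge N}\{\theta:R_k(\theta)>Nx_k\}$ is open and dense for every $N$. By Baire's theorem, these sets have a common point.

*Part (b).* Take $\varrho=q^{-1/\omega}$ and $\phi_j(v)=j(1-\varrho)/(q-1)+\varrho v$. The images of $[0,1]$ under $N$ of these maps are the *level-$N$ intervals*. They have disjoint interiors, length $\varrho^N$ and mass $\varrho^{N\omega}$. Hence $\nu(I)\le C|I|^\omega$ for every interval $I$, and every set of full $\nu$-measure has positive $\mathcal H^\omega$ measure. For $\omega=1$, $\nu$ is Lebesgue measure.

Suppose that $k^{(1+\omega)/2}R_k\to0$ on a set of positive $\nu$-measure. By Egorov's theorem, the convergence is uniform on a set $A$ of positive $\nu$-measure. By martingale convergence, for every large $N$ some level-$N$ interval $I$ has $\nu(A\cap I)>(1-1/q)\nu(I)$. So $A$ contains points $\theta$ and $\theta'$ in the first and last of its $q$ children.

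The second child of the second child of $I$ lies between these points, at distance at least $\varrho^{N+2}$ from both. With $k=\lfloor\varrho^{-2N}\rfloor$, (12) gives
$$R_k(\theta)+R_k(\theta')\ge\tfrac12\varrho^{(N+2)(1+\omega)}.$$
The right side has order $k^{-(1+\omega)/2}$, which contradicts uniform convergence.

*Part (c).* The agent observes independent uniform symbols $Z_t\in\{0,\dots,b-1\}$. A hidden bit starts from $S_0=0$ and satisfies
$$\mathbb P(S_t=1\mid S_{t-1},Z_t)=(S_{t-1}+Z_t)/b.$$
Then $\xi_t=\mathbb E[S_t\mid Z_{1:t}]$ is uniform on the multiples of $b^{-t}$ in $[0,1)$. Action $u\in\{0,1\}$ costs $u(3S_t-1-B)+s_{u,\,t\bmod d}$ and does not affect the dynamics. Thus (A1) and (A2) hold.

Fix $s$, and put $v_t=3\xi_t-1+s_{1,\,t\bmod d}-s_{0,\,t\bmod d}$. Then
$$\Delta_\theta(g)=\sum_t\beta^{t-1}\mathbb E\big[U_t(v_t-\theta)_++(1-U_t)(\theta-v_t)_+\big].$$
Hence $\Delta_\theta(g)+\Delta_{\theta'}(g)\ge\beta^{t-1}\mathbb E\tau(v_t)$ for each $t$. The values of $v_t$ form a grid of spacing $3b^{-t}$ whose range covers $[0,1-3b^{-t}]$. If $\theta'-\theta=9b^{-t}$, one grid point lies in the middle third of $[\theta,\theta']$. With $k=\lfloor b^{2t}/81\rfloor$, (11) gives
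$$R_k(\theta)+R_k(\theta')\ge\tfrac32\beta^{t-1}b^{-2t},$$
which has order $k^{-1-\alpha^*}$.

By Steinhaus's theorem, a set of positive Lebesgue measure contains pairs at every sufficiently small distance. Egorov's theorem therefore rules out $k^{1+\alpha^*}R_k\to0$ on such a set of $\theta$. Integrating over $s$ completes the proof. ∎

The family in part (b) with $\omega=1$ satisfies (A1) and (A2). So the tariffs cannot simply be dropped from Theorem 1(c).

### 5.2 Multiaccess Broadcast Channel

In the benchmark of [1], two users have buffers of size one and unknown arrival probabilities $p^1,p^2$. We take $p^i\in[\kappa,1-\kappa]$ with $0<\kappa<1/2$. Each user sees its own buffer and all past transmissions. We take a user's action to be an attempt to transmit, which has no effect if its buffer is empty. Prescriptions satisfy $\gamma^i(0)=0$. With the three unknown transmission costs, this is a family with $D=5$.

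The users can reset the channel. They alternate a slot in which only user 2 attempts with a slot in which both attempt, and stop when the latter has no collision. Both buffers then contain only fresh arrivals. Each round succeeds with probability at least $1-p^2$. Theorem 1 gives $R_k=o(k^{-1/2})$ for all parameters and $R_k=O(1/k)$ for almost all.

Now add tariffs, indexed by the time since the last reset. Given the common information, buffer $i$ is full with probability at least $p^i$, so (A1) holds. The buffers are conditionally independent [1], and this probability is either $1$ or $1-(1-p^i)^l$ for some $l\le t$. There are therefore $O(t^2)$ beliefs at depth $t$. For any period satisfying (7) and almost every parameter, the error decays faster than any power of $k$.

## 6. Conclusion

We gave a decentralized RL algorithm whose error tends to zero in every finite system, and we established three sharp rates for it. Under PHS with periodic tariffs, the growth of the representation introduced in [1] determines the exponent that can be guaranteed beyond $1/k$. Our almost-everywhere lower bounds concern specific families. We leave open the exact rate for almost every member of the unrestricted $j$-state family without tariffs, and whether these rates can be attained with efficient computation.
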